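# On Unbalanced Optimal Transport: Elementary Proofs of Convergence and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Unbalanced Optimal Transport (UOT) between measures with $n$ components, total masses $\alpha,\beta$ and smallest component $1/\kappa$, under Kullback–Leibler penalties of weight $\tau$. Nguyen, Nguyen, Zhou and Nguyen showed that their gradient extrapolation algorithm, GEM-UOT, finds an $\varepsilon$-approximate plan in $O\big((\alpha+\beta)\kappa\log\frac{\tau n(\alpha+\beta)}{\varepsilon}\big)$ iterations, with a stated cost of $\widetilde O(n^2)$ each. Their proof combines Fenchel–Rockafellar duality, a chain of auxiliary estimates and an external convergence theorem. We prove their main theorem from first principles, using one identity for the objective and one telescoping inequality. The same identity and a single lemma on shortest paths then give the complexity bound in a stronger form, by a different algorithm: $4n\lceil\log_2\frac{2\tau n(\alpha+\beta)}{\varepsilon}\rceil$ iterations of cost $O(n^2)$ suffice, whatever the values of $\kappa$, $\tau$ and the costs.

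## 1. Introduction

UOT replaces the marginal constraints of optimal transport by penalties, so that measures of different masses can be compared (Chizat et al., 2018). The bound of Pham et al. (2020) for the Sinkhorn algorithm is roughly linear in $\tau/\varepsilon$. Nguyen et al. (2023) reduced this dependence to a logarithm. This paper gives a short proof of their result.

**Notations:** Matrix norms and inequalities are entrywise, and $x_+=\max\{x,0\}$. We write $\mathbf{KL}(x\|y)=\sum_q \big(x_q\log(x_q/y_q)-x_q+y_q\big)$. The $n$ rows and $n$ columns of a matrix are called *nodes*. The marginal map is $AX=(X\mathbf 1,X^\top\mathbf 1)\in\mathbb R^{2n}$, so $(A^\top z)_{ij}=u_i+v_j$ for $z=(u,v)$.

**Unbalanced Optimal Transport:** The data are a cost matrix $C\ge0$, a weight $\tau>0$ and positive vectors $a,b\in\mathbb R^n$ of masses $\alpha,\beta$. Put $c=(a,b)$, $s=\alpha+\beta$ and $\kappa=1/\min_q c_q$. Note that $s\kappa\ge2n$. The problem is

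$$\min_{X\ge0}\ \big\{f(X):=\langle C,X\rangle+\tau\,\mathbf{KL}(AX\|c)\big\}.$$

**Definition 1.** A matrix $X\ge0$ is an *$\varepsilon$-approximate plan* if $f(X)\le\min f+\varepsilon$.

### 1.1 Earlier Work and Motivation

**The existing proof:** The main theorem of Nguyen et al. (2023, Section 3.4, Theorem 13) says that GEM-UOT returns an $\varepsilon$-approximate plan after an explicit number $K_0$ of iterations. Their Corollary 16 derives the complexity bound. The proof constructs two dual problems, establishes a scaling identity, bounds the optimal solutions and computes smoothness constants. It also proves that the primal objective is Lipschitz on an auxiliary domain and that the output lies in this domain. The convergence itself is imported from Theorem 2.1 of Lan and Zhou (2018) and its proof.

We know of no other proof of the theorem. Recent first-order work on UOT concerns different methods (Genans, 2026; Auricchio et al., 2026).

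**Analyses of gradient extrapolation:** The method and its primal–dual telescoping analysis are due to Lan and Zhou (2018). Energies containing a difference of consecutive gradients also appear in Malitsky and Tam (2020). The closest simplification is the Lyapunov analysis of Sadiev et al. (2026), which treats extrapolation weight $1$ and hence different iterates. Lemma 5 below belongs to this family. Its energy is a completed square and controls the averaged output of GEM-UOT directly.

**Convex-cost flows:** UOT is a flow problem with separable convex costs. Agazzotti et al. (2026) use this to build a network simplex method, with complexity bounds for quadratic penalties. Polynomial algorithms for convex flows are classical. They include capacity scaling (Minoux, 1986; Hochbaum and Shanthikumar, 1990) and $\epsilon$-relaxation (Bertsekas et al., 1997).

Section 4 specializes capacity scaling. Its potential update is that of Edmonds and Karp (1972), and its moving demands resemble the prices in Orlin's (2010) algorithm for Fisher markets. We claim no novelty for these techniques or for the order of the running time. What makes the proof short is keeping every marginal *below* its demand, which bounds the KL gap by an $\ell_1$ norm.

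### 1.2 Contributions

- We prove the main theorem for GEM-UOT, with the algorithm and its parameters unchanged (Theorem 6), and deduce the iteration bound (Corollary 7). No duality theorem, primal Lipschitz lemma or external convergence theorem is used.
- We prove that $O(n\log(\tau ns/\varepsilon))$ shortest-path iterations of cost $O(n^2)$ give an $\varepsilon$-approximate plan (Theorem 10). Since $2n\le s\kappa$, this implies the complexity bound of Nguyen et al. for the UOT problem, without their assumptions (A2) and (A3). The proof uses no regularization and no estimate on an optimal solution.

**Scope:** The printed $K_0$ contains $\mu$ where its derivation gives $\sqrt\mu$. Appendix A shows that our threshold never exceeds the corrected value, and does not exceed the printed one when $\tau\ge s/(2n^4)$. It also shows that the printed value can fail for very small $\tau$.

We do not reprove that the proximal step of GEM-UOT itself costs $\widetilde O(n^2)$. The published argument invokes superlinear convergence of a Newton-type method, which by itself does not bound the number of inner iterations. Our running-time bound comes from Theorem 10.

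**Paper Organization:** Section 2 records the identity behind both proofs. Section 3 treats GEM-UOT. Section 4, which is independent of Section 3, treats the running time. Section 5 concludes.

## 2. Background

To potentials $z\in\mathbb R^{2n}$ we attach the *demands* $d_q(z)=c_qe^{-z_q/\tau}$. The usual duality gap of UOT then takes the following form.

**Lemma 2.** For all $X\ge0$ and $z\in\mathbb R^{2n}$,

$$f(X)=\langle C-A^\top z,X\rangle+\tau\,\mathbf{KL}(AX\|d(z))+\tau\langle\mathbf 1,c-d(z)\rangle.\tag{1}$$

*Proof.* Substitute $\log c_q=\log d_q(z)+z_q/\tau$ in the definition of $f$. ∎

The last term of (1) does not depend on $X$, so it cancels whenever two plans are compared.

## 3. Convergence Analysis of GEM-UOT

We list the parameters, establish the two facts needed about the problem, and then analyze the iteration.

### 3.1 List of Quantities

The following quantities are those of Nguyen et al., in abbreviated notation:

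$$\eta=\frac{2\varepsilon}{s^2},\qquad D=\|C\|_\infty+\eta s+\tau\log\frac{s\kappa}2,\qquad p=\frac{e^{-D/\tau}}{2\kappa},\qquad \nu=\frac{2p}\tau,$$

$$L=\frac s{2\tau}+\nu,\qquad \mu=\min\Big\{\nu,\frac1{2\eta}\Big\},\qquad \theta=\frac1{1+\sqrt{1+16L/\mu}},\qquad \zeta=1-\theta\ge\frac12 .$$

For $x=(z,t)\in\mathbb R^{2n}\times\mathbb R^{n\times n}$, put

$$F(x)=\tau\langle\mathbf 1,d(z)\rangle-\frac\nu2\|z\|_2^2,\qquad w(x)=\frac\nu2\|z\|_2^2+\frac1{4\eta}\|t\|_2^2,\qquad h=F+w.$$

GEM-UOT minimizes $h$ over

$$Q=\big\{(z,t):\ t\ge0,\ \ t\ge A^\top z-C,\ \ \tau\log(2c_q/s)\le z_q\le D\ \text{ for all }q\big\}.$$

We give the space of pairs $x$ the inner product $\langle\cdot,\cdot\rangle_w$ for which $w(x)=\frac12\|x\|_w^2$. **Gradients in $x$ are taken for this inner product**, so $\nabla w(x)=x$. This does not change the algorithm, which uses gradients only as linear functionals.

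### 3.2 Properties of the Primal and Dual Objectives

The bounds in the next lemma appear in Pham et al. (2020) and Nguyen et al. (2023). Here they are read off the first-order conditions.

**Lemma 3.** Let $\omega\in\{0,\eta\}$, and let $X^\omega$ minimize $f(X)+\omega\|X\|_2^2$ over $X\ge0$. There is $z^*$ such that

$$d(z^*)=AX^\omega,\qquad S:=C+2\omega X^\omega-A^\top z^*\ge0,\qquad\langle S,X^\omega\rangle=0.\tag{2}$$

Moreover, $\|X^\omega\|_1\le s/2$ and $-D\le\tau\log(2c_q/s)\le z_q^*\le D$ for all $q$.

*Proof.* A minimizer exists by coercivity. Its marginals are positive, because $x\log x$ has slope $-\infty$ at $0$. So the first equation defines $z^*$. The gradient of the objective at $X^\omega$ is then $S$, and the rest of (2) is the first-order condition. By $\log x\le x-1$,

$$0\le\langle C+2\omega X^\omega,X^\omega\rangle=\langle z^*,AX^\omega\rangle=\tau\sum_q(AX^\omega)_q\log\frac{c_q}{(AX^\omega)_q}\le\tau\big(s-2\|X^\omega\|_1\big).$$

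Hence $d_q(z^*)\le\|X^\omega\|_1\le s/2$, which gives $z_q^*\ge\tau\log(2c_q/s)\ge-\tau\log(s\kappa/2)\ge -D$. Finally, $S\ge0$ gives $u_i^*+v_j^*\le\|C\|_\infty+\eta s$. Subtracting the lower bound $-\tau\log(s\kappa/2)$ for either term bounds the other by $D$. ∎

From now on $z^*$ and $S$ correspond to $\omega=\eta$. By Lemma 3, the point $x^*=(z^*,t^*)$ with $t^*=2\eta X^\eta$ lies in $Q$. For $x=(z,t)\in Q\cup\{0\}$, (2) gives

$$\langle\nabla h(x^*),x-x^*\rangle_w=\langle X^\eta,t-t^*\rangle-\langle AX^\eta,z-z^*\rangle=\langle X^\eta,t+C-A^\top z\rangle\ge0.\tag{3}$$

**Lemma 4.** For $x,x'$ in the convex hull of $Q\cup\{0\}$,

$$F(x')-F(x)-\langle\nabla F(x),x'-x\rangle_w\ge4\theta^2\|\nabla F(x')-\nabla F(x)\|_w^2 .$$

*Proof.* Write $F(x)=\sum_q\varphi_q(z_q)$, so that $\varphi_q''=d_q/\tau-\nu$. On the convex hull we have $2p\le d_q\le s$, hence $0\le\varphi_q''\le2L$. The contribution of coordinate $q$ to the left side is

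$$\int_{z_q}^{z_q'}\big(\varphi_q'-\varphi_q'(z_q)\big)\ \ge\ \frac1{2L}\int_{z_q}^{z_q'}\big(\varphi_q'-\varphi_q'(z_q)\big)\varphi_q''\ =\ \frac{\big(\varphi_q'(z_q')-\varphi_q'(z_q)\big)^2}{4L}.$$

The right sides sum to $\frac{\nu}{4L}\|\nabla F(x')-\nabla F(x)\|_w^2$, and $\theta^2\le\nu/(16L)$. ∎

### 3.3 Gradient Extrapolation

**Algorithm Description:** GEM-UOT starts from $x^0=\bar x^0=y^0=y^{-1}=0$. For $k\ge1$ it computes

$$x^k=\operatorname*{argmin}_{x\in Q}\Big\{\big\langle y^{k-1}+\zeta(y^{k-1}-y^{k-2}),x\big\rangle_w+w(x)+\frac\zeta\theta\,w(x-x^{k-1})\Big\},$$

$$\bar x^k=\theta x^k+\zeta\bar x^{k-1},\qquad y^k=\nabla F(\bar x^k).$$

Let $\hat x^k=(\hat z^k,\hat t^k)$ be the average of $x^1,\dots,x^k$ with weights proportional to $\zeta^{-1},\dots,\zeta^{-k}$. The output is $X^k=\hat t^k/(2\eta)\ge0$.

**Complexity Analysis:** Put

$$\Delta=h(0)-h(x^*)+\frac{\|c\|_2^2}\mu,\qquad \xi=\min\Big\{p,\ \frac{\varepsilon}{2(\|C\|_\infty+2D+\tau)}\Big\},\qquad K=\frac1\theta\log\Big(1+\frac{n^2\Delta}{\eta\xi^2}\Big).$$

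**Lemma 5.** For every $k\ge1$, we have $w(\hat x^k-x^*)\le\Delta/(\zeta^{-k}-1)$.

*Proof.* Let $G(x)=F(x)-F(x^*)-\langle\nabla F(x^*),x-x^*\rangle_w$, and set

$$r_k=x^k-x^*,\qquad \pi_k=r_k-\theta(y^k-y^{k-1}),\qquad V_k=G(\bar x^k)+w(\pi_k).$$

Lemma 4 applies to $x^*$ and to every $\bar x^k$. In particular $V_k\ge0$.

Test the first-order condition for $x^k$ at $x^*\in Q$, and multiply by $\theta$:

$$\big\langle\theta y^{k-1}+\theta\zeta(y^{k-1}-y^{k-2})+x^k-\zeta x^{k-1},\,r_k\big\rangle_w\le0.$$

By (3), $\theta\langle\nabla F(x^*)+x^*,r_k\rangle_w\ge0$. Subtracting gives

$$\big\langle\theta\nabla G(\bar x^k)+\pi_k-\zeta\pi_{k-1},\,r_k\big\rangle_w\le0.\tag{4}$$

We bound the three terms of (4) from below. For the first, write $\theta r_k=\theta(\bar x^k-x^*)+\zeta(\bar x^k-\bar x^{k-1})$ and apply Lemma 4 to each part, using $4\zeta\ge1$. For the other two, expand squares. This yields

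$$\begin{aligned}
\theta\langle\nabla G(\bar x^k),r_k\rangle_w&\ge G(\bar x^k)-\zeta G(\bar x^{k-1})+\theta^2\|y^k-\nabla F(\bar x^{k-1})\|_w^2,\\
\langle\pi_k,r_k\rangle_w&=w(\pi_k)+w(r_k)-\tfrac12\theta^2\|y^k-y^{k-1}\|_w^2,\\
-\zeta\langle\pi_{k-1},r_k\rangle_w&\ge-\zeta w(\pi_{k-1})-\zeta w(r_k).
\end{aligned}$$

Add these and use $\frac12\|g+g'\|_w^2\le\|g\|_w^2+\|g'\|_w^2$ to obtain

$$V_k-\zeta V_{k-1}+\theta w(r_k)\le\theta^2\|\nabla F(\bar x^{k-1})-y^{k-1}\|_w^2.\tag{5}$$

The right side vanishes for $k\ge2$. For $k=1$ it equals $\theta^2\|c\|_2^2/\nu\le\zeta\|c\|_2^2/\mu$. Also, by (3) at $x=0$,

$$V_0=h(0)-h(x^*)+\langle\nabla h(x^*),x^*\rangle_w\le h(0)-h(x^*).$$

Multiplying (5) by $\zeta^{-k}$ and summing therefore gives $\sum_{j=1}^k\theta\zeta^{-j}w(r_j)\le\Delta$. The weights sum to $\zeta^{-k}-1$, and convexity of $w$ finishes the proof. ∎

**Theorem 6.** For every $k\ge K$, the output $X^k$ of GEM-UOT is an $\varepsilon$-approximate plan.

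*Proof.* Let $E=X^k-X^\eta$. Since $\zeta^{-k}\ge e^{\theta k}$, Lemma 5 gives $\eta\|E\|_2^2\le w(\hat x^k-x^*)\le\eta\xi^2/n^2$. Thus $\|E\|_1\le\xi$ and $\|AE\|_2^2\le2\xi^2$.

Apply (1) with $z=z^*$. We have $\|z^*\|_\infty\le D$, and so $AX^\eta=d(z^*)\ge2p$. The inequality $\log x\le x-1$ gives $\mathbf{KL}(x\|y)\le\sum_q(x_q-y_q)^2/y_q$. Hence

$$f(X^k)-f(X^\eta)=\langle C-A^\top z^*,E\rangle+\tau\,\mathbf{KL}(AX^k\|AX^\eta)\le(\|C\|_\infty+2D)\xi+\frac{\tau\xi^2}p\le\frac\varepsilon2 .$$

Let $X_f$ minimize $f$. Lemma 3 with $\omega=0$ gives $\|X_f\|_2\le s/2$. Therefore $f(X^\eta)\le f(X_f)+\eta\|X_f\|_2^2\le\min f+\varepsilon/2$. ∎

For the asymptotic bound we take $\varepsilon\le\tau s$. Otherwise the zero plan is already $\varepsilon$-approximate, since $f(0)=\tau s$.

**Corollary 7.** If $\|C\|_\infty=O(\tau)$ and $\varepsilon\le\tau s$, then $K=O\big(s\kappa\log(\tau s^2\kappa/\varepsilon)\big)$. If also $\log\kappa=O(\log n)$ and $\varepsilon\le\tau$, then $K=O\big(s\kappa\log(\tau ns/\varepsilon)\big)$.

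*Proof.* Let $N=s\kappa\ge2n$ and $T=\tau s/\varepsilon\ge1$. Since $\eta s\le2\tau$, we have $e^{D/\tau}=O(N)$. Hence $s/p=O(N^2)$ and $1/\mu=O(N^2\tau/s)$. As $L\le s/\tau$, this gives $1/\theta=O(N)$.

Next, $\Delta\le\tau s+s^2/\mu=O(N^2\tau s)$ and $s/\xi=O(N^2T)$. So $n^2\Delta/(\eta\xi^2)=O(N^8T^3)$, and $K=O(N\log(NT))$. Under the additional hypotheses, $\log N\le\log T+O(\log n)$. ∎

**Remark 8.** The bound $\log\kappa=O(\log n)$ follows from assumption (A2) of Nguyen et al. Their (A3) is printed as $\tau=\Omega(\min\{1/s,\|C\|_\infty\})$. Their calculation uses it as $\|C\|_\infty/\tau+\varepsilon/(\tau s)=O(1)$, and Corollary 7 follows that reading. Theorem 6 needs neither assumption.

## 4. Complexity Analysis of Approximating UOT

We now obtain the complexity bound with iterations whose cost is explicit. Only Lemma 2 is used. Arithmetic operations, exponentials and logarithms of real numbers have unit cost.

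### 4.1 Admissible Pairs

For $\delta>0$, call $(X,z)$ *$\delta$-admissible* if:

1. the entries of $X$ are nonnegative integer multiples of $\delta$;
2. the reduced costs $\bar C=C-A^\top z$ are nonnegative, and vanish wherever $X_{ij}>0$;
3. the *deficits* $\sigma=d(z)-AX$ are nonnegative.

For such a pair, (1) and condition 2 give the first inequality in

$$f(X)-\min f\le\tau\,\mathbf{KL}(AX\|d(z))\le\tau\|\sigma\|_1.\tag{6}$$

The second holds because condition 3 makes every logarithmic term nonpositive. It therefore suffices to make the deficits small.

### 4.2 Capacity Scaling for UOT

**Algorithm Description:** An iteration starts at a node $o$ with $\sigma_o>2\delta$. We describe it when $o$ is a row. For a column, transpose the problem.

> **AUGMENT$(o)$**
>
> 1. Form the digraph on the nodes with an arc $i\to j$ of length $\bar C_{ij}$ for every row $i$ and column $j$, and an arc $j\to i$ of length $0$ whenever $X_{ij}>0$. Compute the distances $\ell_q\in[0,\infty]$ from $o$.
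> 2. For rows $i$ and columns $j$, let
> $$m_i=\Big(\tau\log\frac{d_i(z)}{(AX)_i+\delta}\Big)_+,\qquad m_j=\Big(\tau\log\frac{(AX)_j+\delta}{d_j(z)}\Big)_+ .$$
> Choose a node $o'$ attaining $\lambda=\min_q(\ell_q+m_q)$. This is finite, since $\lambda\le m_o$.
> 3. Raise each $u_i$ by $(\lambda-\ell_i)_+$, and lower each $v_j$ by $(\lambda-\ell_j)_+$.
> 4. Along a simple shortest path from $o$ to $o'$ in the digraph of step 1, add $\delta$ to $X_{ij}$ for each arc $i\to j$, and subtract $\delta$ from $X_{ij}$ for each arc $j\to i$.

Here $m_i$ is the rise in $u_i$ needed to make $\sigma_i\le\delta$, and $m_j$ is the fall in $v_j$ needed to make $\sigma_j\ge\delta$.

> **SCALE-UOT**
>
> 1. Set $X=0$, $z=0$ and $\delta=s/2$.
> 2. While $4n\tau\delta>\varepsilon$, perform a *phase*: halve $\delta$, then call AUGMENT$(o)$ as long as some node $o$ has $\sigma_o>2\delta$.
> 3. Return $X$.

**Complexity Analysis:**

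**Lemma 9.** AUGMENT$(o)$ preserves $\delta$-admissibility and lowers $\sigma_o$ by at least $\delta$. Any deficit that increases ends at a value of at most $2\delta$.

*Proof.* Condition 1 is preserved because only positive entries are decreased.

The new reduced costs are $\bar C_{ij}+\min\{\lambda,\ell_i\}-\min\{\lambda,\ell_j\}$. They are nonnegative because $\ell_j\le\ell_i+\bar C_{ij}$ and $\bar C_{ij}\ge0$. They vanish on the old support, where $\bar C_{ij}=0$ and $\ell_i=\ell_j$. They also vanish on the arcs $i\to j$ of the path, where $\ell_i+\bar C_{ij}=\ell_j\le\lambda$. This proves condition 2.

Step 3 moves the potential of each node $q$ by at most $m_q$, and that of $o'$ by exactly $m_{o'}$. So every deficit that changes moves toward $\delta$ without passing it. Afterwards $\sigma_o\ge\delta$. Moreover, $\sigma_{o'}\le\delta$ if $o'$ is a row, and $\sigma_{o'}\ge\delta$ if $o'$ is a column.

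If $o'=o$, step 4 does nothing, and $\sigma_o$ has fallen from above $2\delta$ to $\delta$. Otherwise step 4 changes only two deficits. It lowers $\sigma_o$ by $\delta$. It raises $\sigma_{o'}$ by $\delta$ if $o'$ is a row, and lowers it by $\delta$ if $o'$ is a column. Condition 3 and the remaining claims follow in each case. ∎

**Theorem 10.** For any $C\ge0$, positive $a,b$ and $\tau,\varepsilon>0$, SCALE-UOT returns an $\varepsilon$-approximate plan after at most

$$4n\Big\lceil\log_2\frac{2\tau ns}\varepsilon\Big\rceil_+\ \le\ 2(\alpha+\beta)\kappa\,\Big\lceil\log_2\frac{2\tau n(\alpha+\beta)}\varepsilon\Big\rceil_+$$

iterations, each of cost $O(n^2)$.

*Proof.* The initial pair is admissible, with deficits $c_q\le2\delta$. Halving $\delta$ preserves admissibility, so each phase begins with all deficits at most $4\delta$. By Lemma 9, a deficit above $2\delta$ never increases, and a deficit at most $2\delta$ stays so for the rest of the phase. Each node therefore serves as $o$ at most twice, and a phase has at most $4n$ iterations.

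There are $\lceil\log_2(2\tau ns/\varepsilon)\rceil_+$ phases. At the end $\tau\|\sigma\|_1\le4n\tau\delta\le\varepsilon$, so (6) applies. In an iteration, Dijkstra's algorithm performs step 1 in $O(n^2)$ operations, and the other steps cost no more. ∎

## 5. Conclusion

The convergence theorem for GEM-UOT follows from the first-order conditions, the identity (1) and the telescoping inequality (5). If only the complexity of UOT is wanted, (1) and Lemma 9 suffice, and the condition number drops out. An elementary $\widetilde O(n^2)$ implementation of the proximal step of GEM-UOT is not provided here.

## Appendix A. Comparison with the Published Threshold

This appendix only compares constants and is not used above. In our notation, the printed threshold is

$$K_0=\frac4\theta\log\Big(\frac{4n^2\Delta_0^{1/2}}{\eta\mu}\max\Big\{\frac{L_1}\varepsilon,\frac1{2p},\frac1s\Big\}\Big),$$

where $\Delta_0=\Delta+w(x^*)$ and

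$$L_1=\|C\|_\infty+2\eta s+2\tau|\log p|+2\tau|\log s|+\tau\|\log a\|_\infty+\tau\|\log b\|_\infty.$$

The factor $1/\mu$ arises in Appendix C.1 of Nguyen et al. from the square root of a bound proportional to $1/\mu$. It should be $1/\sqrt\mu$.

**Theorem 6 implies the corrected statement.** We have

$$L_1\ge\|C\|_\infty+2\tau\log(s/p)=\|C\|_\infty+2D+2\tau\log(2s\kappa)\ge\|C\|_\infty+2D+\tau,$$

so the maximum in $K_0$ is at least $1/(2\xi)$. Let $B=n\Delta^{1/2}/(\eta^{1/2}\xi)$, so that $K=\theta^{-1}\log(1+B^2)$. By (3) and convexity of $h$, we have $h(0)\ge h(x^*)$. Since $\eta\mu\le1$, it follows that $B^2\ge\|c\|_2^2/(\eta\mu p^2)\ge1$.

With $\sqrt\mu$ in place of $\mu$, the argument of the logarithm in $K_0$ is at least $2nB/\sqrt{\eta\mu}\ge2B$. As $(2B)^4\ge1+B^2$, the corrected threshold is at least $K$.

**The printed statement.** Here the argument of the logarithm is at least $2nB/\sqrt\mu$, so $K\le K_0$ whenever $\mu\le n^2$. Since $\mu\le\nu\le2/(s\kappa^2\tau)\le s/(2n^2\tau)$, this covers all $\tau\ge s/(2n^4)$.

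Some restriction is necessary. Take $n=1$, $a=b=1$, $C=0$ and $\varepsilon=\tau\to0$. Then $\eta=\tau/2$, $D=\tau$ and $\mu=1/(e\tau)$. The quantities $\theta$, $p$ and $L_1/\varepsilon$ are constant, while $\Delta_0=O(\tau)$. Hence the printed $K_0$ tends to $-\infty$. But $0\in Q$, so $X^1=0$, and $f(X^1)-\min f=2\tau>\varepsilon$.
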